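# Minimax Rates of Bandwidth Selection with Selection Biased Data: Fixed, Random and Sequential Weights

Claude

*Autonomous unpublished manuscript*

This paper determines how accurately the ideal bandwidth of a kernel density estimate can be estimated from selection biased data. The kernel is a smooth, compactly supported, radial density. The underlying density is supported on a cube in $\mathbf R^d$ and has smoothness $\nu>2$. The ideal bandwidth minimizes the integrated squared bias plus the leading variance term. With nonrandom weights the lower bound for direct samples persists, so a relative error of order $n^{-1/2}$ requires $\nu\ge4+d/4$. A single weight function, drawn at random and independent of $n$ and $\nu$, breaks this bound and gives the rate $n^{-1/2}$ for every $\nu>4$ in every dimension. More generally, we find the minimax rate under a $p$th moment bound on the weights, $1\le p\le2$, with a logarithmic gap only at $(p,\nu)=(1,4)$. When the target is the ideal bandwidth for a direct sample, the lower bound also covers sequentially chosen weights.

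*AMS subject classifications:* primary 62G07; secondary 62C20, 62D05.

*Key words and phrases:* bandwidth, biased sampling model, minimax lower bound, randomized design, quadratic functional.

## 1. INTRODUCTION

Let $f$ be an unknown density on $\mathbf R^d$. An observation is selection biased if its density is

$$g(x)=\frac{w(x)f(x)}{W},\qquad W=\int wf, \tag{1}$$

for a known weight function $w\ge0$. Vardi (1985) and Gill, Vardi, and Wellner (1988) developed the nonparametric maximum likelihood estimate for $s$ samples with different weights. Density estimation in this model was studied by Jones (1991) and Efromovich (2004), among others. Wu (1997) proposed a cross-validation bandwidth for the smoothed maximum likelihood estimate. Borrajo, González-Manteiga, and Martínez-Miranda (2017) proposed bootstrap bandwidths for length biased data.

For direct samples on the line, the limits of bandwidth selection are classical. Cross-validation estimates the minimizer of the mean integrated squared error (MISE) with relative error $n^{-1/10}$. By the work of Bickel and Ritov (1988) and Hall and Marron (1987, 1991), the best exponent for densities of smoothness $\nu$ is

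$$\min\Big\{\frac12,\ \max\Big(\frac1{10},\frac{4(\nu-2)}{4\nu+1}\Big)\Big\}. \tag{2}$$

Root-$n$ selectors, such as that of Hall, Sheather, Jones, and Marron (1991), therefore need $4.25$ derivatives. Fan and Marron (1992) found the best constant in the root-$n$ case. Wu (1997, Remark 4.1) drew attention to the smoothness that the faster methods require and asked whether they extend to biased samples.

We study the best rate that a biased sampling scheme can give, for a smooth kernel and compactly supported densities. Section 2 states the assumptions and defines the ideal bandwidth. For $\nu>2$ and $1\le p\le2$ put

$$\rho_p=\max\Big\{\frac{2\nu-4}{2\nu+d(1-1/p)},\ \frac{(2-p)(\nu-2)+d/2}{4+d}\Big\},\qquad r_n(p)=n^{-\min(1/2,\rho_p)}. \tag{3}$$

For $p=2$ and $d=1$ the exponent of $r_n(p)$ is (2). There are three conclusions.

(i) Nonrandom weights cannot give a rate better than $r_n(2)$. This rate is attained in the connected $s$-sample model with comparable sample sizes, when the sum of the weights is bounded away from zero. In that setting, Wu's question has a positive answer.

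(ii) Random weights do better. One sample from (1), with a random $w$ whose $p$th moment is bounded, gives the rate $r_n(p)$ up to a logarithmic factor, without knowledge of $\nu$. The factor is absent when $\rho_p>1/2$. For $p<2$ this improves on direct sampling by a power of $n$ throughout $2<\nu<4+d/4$. For $p=1$ it gives root-$n$ selection for all $\nu>4$.

(iii) Under the $p$th moment bound, $r_n(p)$ cannot be improved. For the direct-sample target this holds even if each weight is chosen after seeing the earlier observations. The moment bound is vacuous for $p=1$, so $r_n(1)$ is the limit for all biased sampling schemes.

Several ingredients come from earlier work. The perturbations with random signs in the lower bound are those of Bickel and Ritov (1988). Chakraborty *et al.* (2016) and Canonne, Ron, and Servedio (2015) showed that sampling from chosen subsets helps in testing discrete distributions. The closest precedent for our weight is the use of random sets of all dyadic sizes in the tests of Kamath and Tzamos (2019). Robins *et al.* (2008) showed that close pairs in a random regression design help in variance estimation. Our estimate also uses thresholding for a quadratic functional (cf. Cai and Low, 2005) and inverse probability weighting of a random level (cf. Rhee and Glynn, 2015). To our knowledge, the rates (3) for $p<2$ and the lower bounds for biased designs are new.

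Section 2 describes the designs and the ideal bandwidth. The lower bounds are stated in Section 3, and the weights and selectors are constructed in Section 4. Section 5 compares the rates. All proofs are in Section 6.

## 2. BIASED DESIGNS AND THE IDEAL BANDWIDTH

Let $\mathbf S=[0,1]^d$, and let $\varphi_f$ denote the Fourier transform of $f$. Fix a density $f_0\in C^\infty(\mathbf R^d)$ that vanishes outside $\mathbf S$, is positive in the interior of $\mathbf S$, and is constant on $[1/4,3/4]^d$. The following conditions hold throughout.

**A1:** (kernel) $K$ is a radially symmetric $C^\infty$ probability density supported in the unit ball.

**A2:** (density) For some $\nu>2$, $f$ belongs to the class $\mathcal F=\mathcal F(\nu,L)$ of densities that vanish outside $\mathbf S$, are positive in its interior, and satisfy

$$f\le L,\qquad \int(\Delta f)^2\le L,\qquad \int_{|\omega|\ge u}|\varphi_f(\omega)|^2d\omega\le Lu^{-2\nu}\quad(u\ge1).$$

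The last inequality follows from a Sobolev bound of order $\nu$. Let $\mathcal H$ be the set of $f\in\mathcal F$ with $f\ge f_0/2$ whose Hölder norm of order $\nu$ on $\mathbf R^d$ is at most $L$. For integer $\nu$, the Hölder condition means Lipschitz derivatives of order $\nu-1$. We write $K_h=h^{-d}K(\cdot/h)$ and $R(K)=\int K^2$.

A *design* chooses, for $i=1,\dots,n$, a weight $w_i\ge0$ with $0<\int_{\mathbf S}w_i<\infty$. The weight is a measurable function of $X_1,\dots,X_{i-1}$ and of an auxiliary random element whose law does not depend on $f$. Then $X_i$ is drawn from $g_i=w_if/W_i$, where $W_i=\int w_if$. A *selector* $\hat h$ is any function of the observations and the auxiliary element. All probabilities include the randomness of the design.

A design is *nonrandom* if the $w_i$ are fixed functions, possibly depending on $n$. The $s$-sample model is the case in which only $s$ of them are distinct. Following Wu (1997), put

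$$\xi_n(x)=\Big(\frac1n\sum_{i=1}^n\frac{w_i(x)}{W_i}\Big)^{-1}.$$

We measure the strength of the bias by the condition

$$\sup_{f\in\mathcal H}E_f\int\xi_n^{-p}f\le D, \tag{4}$$

where $D>1$. The integral equals $1$ for direct sampling. When $p=1$ it equals $1$ for every design.

The *ideal bandwidth* $h_0$ is the minimizer of

$$M_n(h)=B_f(h)+\frac{vR(K)}{nh^d},\qquad B_f(h)=\int(K_h*f-f)^2 . \tag{5}$$

We treat two choices of $v$. Fix a constant $V\ge2$.

*Case I.* Here $v=1$, so $h_0$ is the ideal bandwidth for $n$ direct observations. The design is arbitrary.

*Case II.* Here $v=\int f\xi_n$, so (5) is the expansion (14)–(16) of Wu (1997) for the biased data themselves, with unweighted loss. The design consists of samples of sizes at least $n/V$, with one weight for each sample. The weights are chosen before sampling, possibly at random, and $\xi_n\le V$ on $\mathbf S$ for all $f\in\mathcal H$.

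In both cases $1\le v\le V$. For one sample, nothing is lost by using (5) in place of the exact MISE.

**PROPOSITION 2.1.** *Consider one sample with a given weight $w$ such that $\xi_n\le V$, and the estimate*

$$\hat f_n(x)=\sum_iw(X_i)^{-1}K_h(x-X_i)\Big/\sum_iw(X_i)^{-1}.$$

*Every minimizer of $E\int(\hat f_n-f)^2$ equals $h_0\{1+o(n^{-1/2})\}$, with $h_0$ as in Case II, uniformly over $f\in\mathcal F$ and such $w$.*

Put $h_n=n^{-1/(4+d)}$ and $\Phi_f(h)=hB_f'(h)$. Lemma 6.1 shows that, for large $n$, $h_0$ lies in $H_n=[h_n/C_1,C_1h_n]$, where $C_1\ge1$ depends only on $K,d,L,V$. It is the unique solution there of

$$h^d\Phi_f(h)=d\,vR(K)/n. \tag{6}$$

## 3. LOWER BOUNDS

In this section $L\ge L_0$, where $L_0$ depends only on $\nu$, $d$ and $f_0$.

**THEOREM 3.1.** *Let $\nu>2$ and $1\le p\le2$. In Case I or Case II there is $c>0$ such that, for all large $n$, every design satisfying (4) and every selector $\hat h$ obey*

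$$\sup_{f\in\mathcal H}P_f\Big\{\Big|\frac{\hat h}{h_0}-1\Big|>c\,r_n(p)\Big\}\ge\frac14. \tag{7}$$

**THEOREM 3.2.** *For nonrandom designs, in Case I or Case II, (7) holds with $r_n(2)$ and without condition (4).*

*Remark 3.1.* To improve on the rate for direct samples, a design must therefore have two properties. Its weights must be random, and their second moment in (4) must be infinite or unbounded in $n$. The next section shows that a design with these properties does improve the rate.

## 4. BANDWIDTH SELECTION WITH RANDOM AND FIXED WEIGHTS

We estimate $\Phi_f$ and solve (6). The functional $\Phi_f$ is a sum of local quadratic terms, one for each dyadic cube. The weight oversamples a random collection of cubes, and the accurate estimates obtained there represent the remaining cubes.

### 4.1. *The Weight Function*

Let $r=(d+2)^2$. Take a compactly supported orthonormal $C^4$ wavelet basis $\{\psi_\lambda\}$ of $L^2(\mathbf R^d)$ whose wavelets annihilate polynomials of degree less than $r$ (Daubechies, 1992). Each $\psi_\lambda$ belongs to a dyadic cube of side $2^{-j}$, where $j=|\lambda|\ge0$ is its level. The scaling functions are included in level $0$.

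For a dyadic cube $Q$ of level $j$, let $Q^*$ be its concentric dilate by a fixed factor. The factor is so large that $Q^*$ contains the $2^{1-j}$-neighborhood of the support of every $\psi_\lambda$ belonging to $Q$ or to a dyadic subcube of $Q$. We use only cubes for which $Q^*$ meets $\mathbf S$.

Give the cubes independent ranks $N_Q\in\{0,1,\dots\}$ with $P(N_Q\ge l)=\pi_{j,l}$, where $\pi_{j,0}=1$ and

$$\pi_{j,l}=c_0(j+1)^{-2}l^{-2}2^{-pl},\qquad l\ge1. \tag{8}$$

On $\mathbf S$ define

$$w(x)=1+\sup\{2^{N_Q}:x\in Q^*\}. \tag{9}$$

Then $w\ge2$. The cubes $Q^*$ of one level have bounded overlap, so

$$E\int_{\mathbf S}\{(w/2)^p-1\}\le C\sum_{j\ge0}\sum_{l\ge1}2^{pl}\pi_{j,l}\le Cc_0. \tag{10}$$

Given $0<\eta\le1$, choose $c_0$ so small that the event

$$\mathcal E=\Big\{\int_{\mathbf S}\{(w/2)^p-1\}\le\eta/L\Big\}$$

has probability at least $1/2$. The design draws the ranks once, conditionally on $\mathcal E$, and takes one sample with weight $w$. For every realization and every $f\in\mathcal F$,

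$$2\le W\le2(1+\eta),\qquad \xi_n\le1+\eta,\qquad\int\xi_n^{-p}f\le1+\eta. \tag{11}$$

### 4.2. *The Selector*

We have $\Phi_f(h)=\langle f,\Lambda_h*f\rangle$, where $\Lambda_h=h\,\partial_h(K_h*K_h-2K_h)$. Let $J$ be the largest integer with $2^{-J}\ge C_1h_n$, and $J'$ the largest with $2^{-J'}\ge h_n^{1+2/d}$. Put

$$\gamma_\lambda=\begin{cases}2^{-4(J-|\lambda|)},&|\lambda|\le J,\\ 2^{-r(|\lambda|-J)},&J<|\lambda|\le J',\end{cases}\qquad\chi_{\lambda,h}=\gamma_\lambda^{-1}\Lambda_h*\psi_\lambda .$$

If $|\lambda|\le J$, attach $\lambda$ to its own cube. If $J<|\lambda|\le J'$, attach it to the cube of level $J$ containing its own cube. Write $\lambda\in Q$ for this relation, and let

$$\mathcal A_Q=\{\psi_\lambda,\ \chi_{\lambda,h},\ h\partial_h\chi_{\lambda,h}:\ \lambda\in Q,\ h\in H_n\}.$$

Give each $X_i$, independently, a mark $U_i$ uniform on $[-1,w(X_i)-1]$. Let $m=\lfloor n/13\rfloor$. Form three consecutive blocks of observations, ending at the $m$th, $2m$th and $3m$th negative marks. If there are too few negative marks, set $\hat h=h_n$. For $a\in\mathcal A_Q$, $l\le N_Q$ and $b=1,2,3$, put

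$$\hat\theta_{b,l}(a)=\frac1{m2^l}\sum_{i\in\text{block }b}a(X_i)1_{[0\le U_i\le2^l]},\qquad \delta_l=(m2^l)^{-1/2}. \tag{12}$$

Let $l_Q$ be the first $l\in\{0,\dots,\lceil2\log_2n\rceil\}$ for which

$$\sup_{a\in\mathcal A_Q}|\hat\theta_{1,l}(a)|>\delta_l\log n. \tag{13}$$

For a cube $Q$ of level $j\le J$, define

$$Y_Q(h)=\frac{1_{[l_Q\le N_Q]}}{\pi_{j,l_Q}}\sum_{\lambda\in Q}\gamma_\lambda\,\hat\theta_{2,l_Q}(\psi_\lambda)\,\hat\theta_{3,l_Q}(\chi_{\lambda,h}), \tag{14}$$

with $Y_Q=0$ if no admissible $l\le N_Q$ satisfies (13). Let $\hat\Phi=\sum_QY_Q$. Take $\hat v=1$ in Case I and $\hat v=n\sum w(X_i)^{-2}/(\sum w(X_i)^{-1})^2$ in Case II. The selector $\hat h$ is a minimizer over $H_n$ of

$$|h^d\hat\Phi(h)-d\,\hat vR(K)/n|. \tag{15}$$

**THEOREM 4.1.** *Let $1\le p\le2$ and $0<\eta\le1$. The weight above does not depend on $n$ or $\nu$ and satisfies (11), and the selector does not depend on $\nu$. For every $\nu>2$, in Case I or Case II, uniformly over $\mathcal F(\nu,L)$,*

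$$\frac{\hat h}{h_0}-1=\begin{cases}O_P(n^{-1/2}),&\rho_p>1/2,\\ O_P\big(n^{-\rho_p}(\log n)^5\big),&\rho_p\le1/2.\end{cases}$$

When $\nu$ is known, the logarithm can be removed on $\mathcal H$.

**THEOREM 4.2.** *Let $1\le p\le2$, $\nu>2$, $(p,\nu)\ne(1,4)$ and $0<\eta\le1$. There are a one-sample design with a random weight satisfying (11) and a selector, both allowed to depend on $n$ and $\nu$, such that $\hat h/h_0-1=O_P(r_n(p))$ uniformly over $\mathcal H$, in Case I or Case II.*

The last result shows that Theorem 3.2 is sharp in the usual $s$-sample model. Call two weights adjacent if they are both positive on a subset of $\mathbf S$ of positive measure.

**THEOREM 4.3.** *Consider $s$ samples with proportions bounded away from zero and fixed weights integrable on $\mathbf S$. Suppose that the adjacency graph is connected and that the sum of the weights is bounded away from zero on $\mathbf S$. For each $\nu>2$ there is a selector with $\hat h/h_0-1=O_P(r_n(2))$ uniformly over $\mathcal H$, in Case I or in Case II with $V$ sufficiently large.*

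*Remark 4.1.* Theorem 3.2 applies to each realization of (9). This is consistent with Theorem 4.1, because the unfavorable densities depend on the realization. For any density fixed before $w$ is drawn, an unfavorable realization is unlikely.

*Remark 4.2.* By Proposition 2.1, Theorems 4.1 and 4.2 also hold for the exact MISE minimizer of $\hat f_n$ given $w$. So do the lower bounds for one-sample designs in Case II.

## 5. COMPARISON WITH DIRECT SAMPLING

The exponent $\rho_p$ is strictly decreasing in $p$. It exceeds $1/2$ exactly when

$$\nu>\min\Big\{4+\frac{d(p-1)}{2p},\ 2+\frac2{2-p}\Big\}.$$

The threshold is $4+d/4$ for $p=2$ and $4$ for $p=1$. For each $p<2$ it stays bounded as $d$ grows. Table I lists some values.

TABLE I. The exponent $\min(1/2,\rho_p)$

| $d$ | $\nu$ | Direct samples, nonrandom weights, or $p=2$ | $p=3/2$ | $p=1$ |
|---|---|---|---|---|
| 1 | 9/4 | 1/10 | 1/8 | 3/20 |
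| 1 | 3 | 4/13 | 6/19 | 1/3 |
| 4 | 3 | 1/4 | 5/16 | 3/8 |
| 4 | 9/2 | 5/11 | 15/31 | 1/2 |
| 12 | 5 | 3/8 | 15/32 | 1/2 |

For $\nu\le2+d/4$ we have $r_n(2)=n^{-d/(2d+8)}$, the familiar rate of cross-validation with direct samples (cf. Sain, Baggerly, and Scott, 1994). When $4<\nu\le2+d/4$, no nonrandom design improves on that rate, yet one random weight gives $n^{-1/2}$.

These comparisons concern the accuracy of the bandwidth. Since $v\ge1$, selection bias does not lower the minimum of (5). By (11), our designs raise it by a factor of at most $1+\eta$.

## 6. PROOFS

The constants $c,C>0$ may change from line to line. They do not depend on $n$ or $f$, nor on the design in the lower bounds.

### 6.1. *Preliminary Results*

**LEMMA 6.1.** *Let $\mu=\int u_1^2K(u)\,du$ and $\kappa_f=\mu^2\int(\Delta f)^2$. Uniformly over $\mathcal F$, as $h\to0$,*

$$B_f(h)\sim\kappa_fh^4/4,\qquad\Phi_f(h)\sim\kappa_fh^4,\qquad\frac{\partial\log(h^d\Phi_f(h))}{\partial\log h}\to4+d. \tag{16}$$

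*Also $B_f(h)\ge c\min(h^4,1)$ for all $h>0$. For large $n$, $h_0$ is unique and is the only solution of (6) in $H_n$.*

*Proof.* Put $G=(1-\varphi_K)^2$, so that $B_f(h)=(2\pi)^{-d}\int G(h\omega)|\varphi_f(\omega)|^2d\omega$. For $k=0,1,2$ and $0<\epsilon<\min(2,2\nu-4)$, A1 gives

$$|(u\cdot\nabla)^kG(u)-4^{k-1}\mu^2|u|^4|\le C|u|^{4+\epsilon}.$$

By A2, $\int|\omega|^{4+\epsilon}|\varphi_f|^2\le C$. Since $f$ is supported in $\mathbf S$, we have $|\varphi_f|\ge1/2$ on a fixed ball about $0$. Hence $c\le\kappa_f\le\mu^2L$, with $c$ depending only on $K$ and $d$, and (16) follows.

The lower bound for $B_f$ follows from $G(u)\ge c\min(|u|^4,1)$. Comparison with $M_n(h_n)$ shows that every minimizer has exact order $h_n$. It solves (6), so it is asymptotic to $(d\,vR(K)/\kappa_f)^{1/(4+d)}h_n$. Uniqueness follows from the last part of (16). ∎

The expansions (16) also hold for any fixed nonzero smooth function of compact support.

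*Proof of Proposition 2.1.* Write $y_i=\xi_n(X_i)\le V$ and $\alpha_i=y_i/\sum_ky_k$. Then $Ey_i=1$, $Ey_i^2=v$, and the MISE is

$$R(K)h^{-d}E\sum\alpha_i^2+n(n-1)E[\alpha_1\alpha_2\,K_h*K_h(X_1-X_2)]-2nE[\alpha_1\,K_h*f(X_1)]+\int f^2.$$

By Hoeffding's inequality, $\sum_{i\ge3}y_i\ge n/2$ except with probability $e^{-cn}$. Expand the denominators in $y_1$ and $y_2$. Up to exponentially small additive errors,

$$E\sum\alpha_i^2=v/n+O(n^{-2}),\qquad nE[\alpha_1\mid X_1]=y_1\{1+(c_1+c_2y_1)/n+O(n^{-2})\},$$

$$n(n-1)E[\alpha_1\alpha_2\mid X_1,X_2]=y_1y_2\{1+(c_3+c_4(y_1+y_2))/n+O(n^{-2})\},$$

where $c_1,\dots,c_4$ are bounded and do not depend on $X_1$, $X_2$ or $h$.

Consequently, MISE minus $M_n$ has two parts. The first is $n^{-1}$ times a bounded linear combination of the inner products of $f$ or $f\xi_n$ with $K_h*f$ or $K_h*K_h*f$. The second is $O(n^{-2}(1+h^{-d}))$, as is its image under $h\partial_h$.

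The inner products are bounded, so every minimizer has exact order $h_n$. Their images under $h\partial_h$ are $O(h^2)$, by Plancherel's identity and $\int(\Delta f)^2\le L$. A minimizer therefore solves (6) with relative error $O(h_n^{d+2})=o(n^{-1/2})$, and (16) completes the proof. ∎

To keep track of the exponents, define $t_*=n^{-1/(2\nu+d(1-1/p))}$, $\bar t=\max(t_*,h_n)$, and

$$I(t)=(nt^{2\nu})^pt^{d(p-1)},\qquad e(t)=t^{2\nu-4}I(t)^{-1/2}=n^{-p/2}t^\beta,$$

where $\beta=(2-p)\nu-4-d(p-1)/2$.

**LEMMA 6.2.** (a) *$I(\bar t)\ge1$, and $I(\bar t)\bar t^{\,d}=(n\bar t^{\,2\nu+d})^p\to0$.*

(b) *Always $e(\bar t)\le r_n(p)$. If $\beta\le0$, then $e(\bar t)=n^{-\rho_p}$. If $\rho_p\le1/2$, then $\beta\le0$, with equality only for $(p,\nu)=(1,4)$.*

(c) *With sums over $t=2^{-j}\in[h_n,1]$,*

$$\sum_{t<\bar t}t^{2\nu-4}+\sum_{t\ge\bar t}t^{\nu-4}n^{-1/2}=O(r_n(p)),$$

*with an additional factor $\log n$ if $(p,\nu)=(1,4)$.*

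*Proof.* Part (a) follows from $I(t_*)=1$, $nt_*^{2\nu+d}=t_*^{d/p}$ and $nh_n^{2\nu+d}=h_n^{2\nu-4}$.

The two entries of the maximum in (3) are the exponents of $1/n$ in $e(t_*)$ and $e(h_n)$. If $\beta\le0$, then $e(\bar t)$ is the smaller of these two values. If $\beta>0$, then $e(\bar t)\le n^{-p/2}$. If $\rho_p\le1/2$, then $n^{-p/2}h_n^\beta\ge n^{-1/2}$. These facts give (b).

If the first sum in (c) is nonempty, then $\bar t=t_*$ and the sum is at most $Ce(\bar t)$. The second sum is $O(n^{-1/2})$ for $\nu>4$. For $\nu=4$ it is $O(n^{-1/2}\log n)$, and then $\rho_p<1/2$ unless $p=1$. For $\nu<4$ it is at most

$$C\bar t^{\,\nu-4}n^{-1/2}=Ce(\bar t)(n\bar t^{\,2\nu+d})^{(p-1)/2}\le Ce(\bar t).\qquad∎$$

### 6.2. *The Lower Bounds*

We use the inequalities of Rosenthal and Burkholder (Hall and Heyde, 1980, Theorems 2.12 and 2.10). For martingale differences $d_i$, with $E_{i-1}$ denoting expectation given the past, they yield

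$$E\Big|\sum d_i\Big|^q\le C_q\Big\{E\Big(\sum E_{i-1}d_i^2\Big)^{q/2}+\sum E|d_i|^q\Big\},\qquad q\ge2, \tag{17}$$

$$E\Big|\sum d_i\Big|^q\le C_q\sum E|d_i|^q,\qquad1\le q\le2. \tag{18}$$

*Proof of Theorem 3.1.* Steps 1–4 treat $\rho_p<1/2$. Step 5 proves the bound $n^{-1/2}$, which covers the remaining case.

*Step 1: the alternatives.* Let $t=C_2\bar t$, with $C_2$ a large constant, and $\theta=t^\nu$. Choose $N\asymp t^{-d}$ disjoint cubes $Q_k\subset[1/3,2/3]^d$ of side $t$, with centers $x_k$. Fix a nonzero $C^\infty$ function $b$ supported in $[-1/4,1/4]^d$, with $\int b=0$ and $|b|\le1$. For $\sigma\in\{-1,0,1\}^N$ put

$$a_k(x)=\theta\,b((x-x_k)/t),\qquad f_\sigma=f_0\Big(1+\sum_k\sigma_ka_k\Big).$$

The Hölder norms of the $f_\sigma$ are bounded independently of $t$ and $\sigma$. A Hölder bound and support in $\mathbf S$ imply bounds of the form in A2. Hence $f_\sigma\in\mathcal H$ for $L\ge L_0$ and large $n$.

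Let $h\le2C_1h_n$, and take $C_2$ large. The function $K_h*(f_0a_k)-f_0a_k$ is supported in $Q_k$, where $K_h*f_0-f_0$ vanishes. By scaling and (16) applied to $b$,

$$\Phi_{f_\sigma}(h)=\Phi_{f_0}(h)+\phi(h)\frac1N\sum_k|\sigma_k|,\qquad\phi(h)\ge ch^4t^{2\nu-4}, \tag{19}$$

where $\phi=N\Phi_{f_0a_1}$ is a known function.

For $\tau\in[1/2,3/4]$, let the $\sigma_k$ be independent, equal to $1$ and $-1$ with probability $\tau/2$ each, and equal to $0$ otherwise.

*Step 2: removing the normalizing constants.* We use the familiar embedding of biased sampling in a Poisson process. Along with $X_i$, reveal a variable $T_i$ that, given the past, is exponential with rate $W_i$ and independent of $X_i$. This can only help the selector.

The pair $(X_i,T_i)$ has conditional density $w_i(x)f(x)\exp(-T\int w_if)$. The likelihood ratio of $f_\sigma$ to $f_0$ is therefore $\prod_kL_k(\sigma_k)$, where

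$$L_k(u)=\prod_i(1+ua_k(X_i))\exp\Big(-u\sum_iT_i\int w_if_0a_k\Big).$$

This factorization holds for sequential designs as well.

Let $P_\tau$ be the marginal law of the enlarged data, and put $\bar L_k=(L_k(1)+L_k(-1))/2$. The density of $P_\tau$ with respect to the law under $f_0$ is $\prod_k(1-\tau+\tau\bar L_k)$. The $\sigma_k$ are independent a posteriori, and

$$q_k=P(\sigma_k\ne0\mid\text{data})=\frac{\tau\bar L_k}{1-\tau+\tau\bar L_k}.$$

The score for $\tau$ is $\sum_k(q_k-\tau)/(\tau(1-\tau))$. We have $Eq_k=\tau$, and posterior independence gives $Eq_kq_{k'}=\tau^2$ for $k\ne k'$. Thus the Fisher information satisfies

$$\mathcal I(\tau)\le C\sum_kE_\tau(q_k-\tau)^2. \tag{20}$$

*Step 3: bounding the information.* Fix $\sigma$ and work under $f_\sigma$. Given the past, $\zeta_i=W_iT_i$ is standard exponential. Put

$$G_{ik}=\int_{Q_k}g_i,\qquad G_k=\sum_iG_{ik},$$

$$Z_k=\sum_i\Big(a_k(X_i)-\zeta_i\int a_kg_i\Big),\qquad Z_k'=\sum_i\big(1_{[X_i\in Q_k]}+\zeta_iG_{ik}\big).$$

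We have $T_i\int w_if_0a_k=\zeta_i\int g_ia_k/(1+\sigma_ka_k)$. For $\theta\le1/2$ it follows that $|\log L_k(\pm1)\mp Z_k|\le2\theta^2Z_k'$. Since $0\le\log\cosh z\le z^2/2$,

$$|q_k-\tau|\le\min(1,|\log\bar L_k|)\le\min(1,\,Z_k^2/2+2\theta^2Z_k').$$

The inequality $\min(1,x)^2\le x^p$ now gives

$$(q_k-\tau)^2\le C\{|Z_k|^{2p}+\theta^{2p}(Z_k')^p\}.$$

Both $Z_k/\theta$ and $Z_k'-2G_k$ are sums of martingale differences. For every order between $1$ and $4$, the conditional absolute moment of the $i$th difference is at most $CG_{ik}$. Apply (17) with $q=2p$ to the first sum and (18) with $q=p$ to the second. We obtain

$$E_{f_\sigma}(q_k-\tau)^2\le C\theta^{2p}E_{f_\sigma}(G_k^p+G_k). \tag{21}$$

Now $G_k=n\int_{Q_k}f_\sigma/\xi_n$. Hölder's inequality and (4) yield

$$E_{f_\sigma}\sum_kG_k^p\le n^p(Lt^d)^{p-1}D. \tag{22}$$

Also $\sum_kG_k\le n\le n^pt^{d(p-1)}$, since $nt^d\ge1$. By (20)–(22), $\mathcal I(\tau)\le CI(t)$.

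Take $\tau_0=1/2$ and $\tau_1=1/2+\delta$, where $\delta=c'I(t)^{-1/2}$. If $c'$ is small, Lemma 6.2(a) gives $\delta\le1/4$, and

$$\|P_{\tau_1}-P_{\tau_0}\|_{TV}\le\frac12\int_{\tau_0}^{\tau_1}\mathcal I(\tau)^{1/2}d\tau\le\frac14. \tag{23}$$

The same lemma gives $N\delta^2\to\infty$. Hence $N^{-1}\sum|\sigma_k|=\tau+o_P(\delta)$ under both priors.

*Step 4: from a selector to a test.* In the enlarged experiment there is a statistic $\tilde v=v+O_P(n^{-1/2})$, uniformly over the designs and the $f_\sigma$. In Case I take $\tilde v=1$. In Case II, estimate the normalizing constant of each sample by the reciprocal of the mean of its $T_i$. Substitution gives $\tilde\xi$ with $\sup|\tilde\xi/\xi_n-1|=O_P(n^{-1/2})$. Given the weights, $n^{-1}\sum\xi_n(X_i)^2$ is an average of bounded independent variables and has mean $v$. So we may take $\tilde v=n^{-1}\sum\tilde\xi(X_i)^2$.

Define

$$\hat\tau=\big\{d\,\tilde vR(K)/(n\hat h^d)-\Phi_{f_0}(\hat h)\big\}\big/\phi(\hat h).$$

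Suppose that $|\hat h/h_0-1|$ and $|\tilde v-v|$ are at most $c\,r_n(p)$. By (6), (16) and (19),

$$\Big|\hat\tau-\frac1N\sum|\sigma_k|\Big|\le Cc\,r_n(p)\,t^{4-2\nu}.$$

By Lemma 6.2(b), $r_n(p)=e(\bar t)\asymp t^{2\nu-4}\delta$. The last bound is therefore at most $\delta/4$ when $c$ is small.

If (7) failed, comparing $\hat\tau$ with $1/2+\delta/2$ would test $\tau_0$ against $\tau_1$ with error probabilities summing to at most $1/2+o(1)$. By (23), the sum is at least $3/4$. This proves (7) for $\rho_p<1/2$.

*Step 5: the bound $n^{-1/2}$.* Choose a smooth function $a$ supported in $[2/5,3/5]^d$, with $\int a=0$ and $|a|\le1/5$. Let it oscillate so fast that $\int(\Delta(f_0a))^2\ge5\int(\Delta f_0)^2$. For $1/2\le u\le1$ put $f^u=f_0(1+ua)$. These densities belong to $\mathcal H$ if $L_0$ is large enough.

For small $h$ we have $\Phi_{f^u}=\Phi_{f_0}+u^2\Phi_{f_0a}$ and $\Phi_{f_0a}\ge4\Phi_{f_0}$. Hence $\partial_u\log\Phi_{f^u}(h)\ge1$. On the other hand $|\partial_u\log f^u|\le1/4$, so $|\partial_u\log v|\le1/2$ for every realization of the weights.

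Compare $u=1$ with $u=1-\epsilon n^{-1/2}$. By (6) and (16), the two ideal bandwidths differ relatively by at least $c''\epsilon n^{-1/2}$, for every realization. The conditional log likelihood ratio of each observation is bounded by $\epsilon n^{-1/2}/2$. By the chain rule, the total Kullback–Leibler divergence is at most $C\epsilon^2$. For small $\epsilon$ the total variation distance is at most $1/2$. For small $c$, the two events $\{|\hat h/h_0-1|\le cn^{-1/2}\}$ are disjoint, and (7) follows. ∎

*Proof of Theorem 3.2.* Take $p=2$ above. Condition (4) was used only in (22). For a nonrandom design, the numbers $G_k$ computed under $f_0$ are nonrandom and sum to at most $n$. At least half of them are at most $2n/N$, and we perturb only those cubes. Passing from $f_0$ to $f_\sigma$ multiplies each $g_i$ by at most $3$. Over the retained cubes we thus have $\sum G_k^2\le Cn^2t^d$, which replaces (22). ∎

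### 6.3. *The Upper Bounds*

We may assume $\nu\le d+5<r$. Indeed, the classes $\mathcal F(\nu,L)$ decrease in $\nu$, and $\rho_p>1/2$ at $\nu=d+5$. The Hölder condition will be used only when $\rho_p\le1/2$.

By (11), $\hat v-v=O_P(n^{-1/2})$. Suppose that, for some $\epsilon_n\ge n^{-1/2}$,

$$\sup_{h\in H_n}|\hat\Phi(h)-\Phi_f(h)|=O_P(h_n^4\epsilon_n). \tag{24}$$

Comparing (15) at $\hat h$ and at $h_0$ gives $\hat h^d\Phi_f(\hat h)-h_0^d\Phi_f(h_0)=O_P(\epsilon_n/n)$. Then $\hat h/h_0-1=O_P(\epsilon_n)$ by (16). It is therefore enough to prove (24).

For a cube $Q$ of level $j\le J$, write $t=2^{-j}$ and

$$z_Q=\sup_{a\in\mathcal A_Q}|\langle f,a\rangle|,\qquad\Phi_Q(h)=\sum_{\lambda\in Q}\gamma_\lambda\langle f,\psi_\lambda\rangle\langle f,\chi_{\lambda,h}\rangle .$$

There are at most $Ct^{-d}$ cubes of level $j$.

**LEMMA 6.3.** (a) *Every $a\in\mathcal A_Q$ is supported in $Q^*$, with $\|a\|_2\le C$ and $\|a\|_\infty\le Ch_nn^{1/2}$. Also $\sum_{\lambda\in Q}\gamma_\lambda\le Ch_n^4t^{-4}$.*

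(b) *On $\mathcal F$, the sum of $z_Q^2$ over level $j$ is at most $Ct^{2\nu}$. On $\mathcal H$, each $z_Q^2\le Ct^{2\nu+d}$.*

(c) *$\sup_{h\in H_n}|\Phi_f(h)-\sum_Q\Phi_Q(h)|\le Ch_n^4n^{-1/2}$.*

*Proof.* Both $\Lambda_h$ and $h\partial_h\Lambda_h$ have the form $h^{-d}\Lambda(\cdot/h)$, with $\Lambda$ smooth, even and supported in the ball of radius $2$. The Fourier transform of $\Lambda$ is $O(|u|^4)$ at $0$, so its moments of order at most $3$ vanish.

For $|\lambda|\le J$, Taylor expansion of $\psi_\lambda$ bounds its convolution with either kernel by $C(h2^{|\lambda|})^42^{|\lambda|d/2}$. For $|\lambda|>J$, Taylor expansion of $\Lambda$ bounds it by

$$Ch^{-d}(h2^{|\lambda|})^{-r}2^{-|\lambda|d/2}. \tag{25}$$

These bounds give (a), since $r>d$ and $2^{J'd/2}\asymp h_nn^{1/2}$.

Part (b) is immediate for $j=0$. For $j\ge1$ the members of $\mathcal A_Q$ annihilate polynomials $P$ of degree less than $r$. Hence $z_Q\le C\inf_P\|f-P\|_{L^2(Q^*)}$, and Taylor's theorem gives the bound on $\mathcal H$.

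On $\mathcal F$, write $f=f_1+f_2$, where $f_1$ contains the frequencies $|\omega|<1/t$. By A2, $\|f_2\|_2\le Ct^\nu$ and $\|\nabla^rf_1\|_2\le Ct^{\nu-r}$. Repeated use of Poincaré's inequality gives

$$\inf_P\|f_1-P\|_{L^2(Q^*)}\le Ct^r\|\nabla^rf_1\|_{L^2(Q^*)}.$$

Squaring and summing over $Q$, with bounded overlap, proves (b).

By Parseval's identity, $\Phi_f(h)=\sum_\lambda\langle f,\psi_\lambda\rangle\langle f,\Lambda_h*\psi_\lambda\rangle$. For $|\lambda|=k>J'$, the function $\Lambda_h*\psi_\lambda$ has support of volume $O(h^d)$. By (25) and $f\le L$, level $k$ contributes at most $C(h2^k)^{-r}$. The sum over $k>J'$ is at most $Ch_n^{2r/d}\le Ch_n^{6+d/2}$, which is (c). ∎

*A Poisson representation.* Take a Poisson process of points $(x,u,y)$ in $\mathbf S\times[-1,\infty)\times[0,\infty)$, with intensity $f(x)\,dx\,du\,dy$, independent of the ranks. Regard $y$ as time. Given $w$, the points with $u\le w(x)-1$, listed in time order, have the law of the marked observations $(X_i,U_i)$.

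The points with $u<0$ arrive at rate $1$, whatever the ranks are. They cut time into three blocks of lengths $m\Gamma_1,m\Gamma_2,m\Gamma_3$, where $\Gamma_b=1+O_P(n^{-1/2})$. A mark is negative with probability $1/W\ge1/4$. Hence the three blocks end within the first $n$ observations with probability tending to one.

Using all the Poisson points, we can define (12) for every $l$, and so define $l_Q$ without reference to the ranks. Put $l_Q=\infty$ if (13) holds for no admissible $l$. Since $w-1\ge2^{N_Q}$ on $Q^*\cap\mathbf S$, the resulting $Y_Q$ agree with the observed ones whenever the blocks are complete.

Conditioning on $\mathcal E$ multiplies probabilities by at most $2$. In proving (24) for this version of $\hat\Phi$, we may therefore take the ranks to be independent. We may also assume $1/2\le\Gamma_b\le2$.

Given the points with $u<0$, the remaining points in the three blocks form independent Poisson processes. The statistic $\hat\theta_{b,l}(a)$ has conditional mean $\Gamma_b\langle f,a\rangle$ and conditional variance at most $C\delta_l^2$.

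Let $E'$ denote expectation given the points with $u<0$ and the first block. Then

$$E'Y_Q=\Gamma_2\Gamma_3\Phi_Q1_{[l_Q<\infty]},\qquad|\Phi_Q|\le Ch_n^4t^{-4}z_Q^2. \tag{26}$$

By Lemma 6.3(b), $\sum_Q|\Phi_Q|\le Ch_n^4$. The factor $\Gamma_2\Gamma_3$ thus contributes $O_P(h_n^4n^{-1/2})$ to (24). It remains to bound the terms with $l_Q=\infty$ and the sum over $j$ of

$$E_j=h_n^{-4}E'\sup_{h\in H_n}\Big|\sum_{Q\text{ of level }j}(Y_Q(h)-E'Y_Q(h))\Big|.$$

**LEMMA 6.4.** *With sums over the cubes of level $j$,*

$$E_j\le Ct^{-4}\sum_{l_Q<\infty}(z_Q^2+\delta_{l_Q}^2), \tag{27}$$

$$E_j\le Ct^{-4}\Big\{\sum_{l_Q=0}(z_Q^2+\delta_0^2)\delta_0^2+\sum_{1\le l_Q<\infty}\frac{(z_Q^2+\delta_{l_Q}^2)^2}{\pi_{j,l_Q}}\Big\}^{1/2}. \tag{28}$$

*These bounds also hold for nonrandom $l_Q$ and other rank distributions, provided $\pi_{j,l_Q}>0$ whenever $l_Q<\infty$.*

*Proof.* Under $E'$, the rank $N_Q$ and blocks 2 and 3 are independent. Each product $\hat\theta_{2,l}\hat\theta_{3,l}$ in (14) has $L^2$ norm at most $C(z_Q^2+\delta_l^2)$ and variance at most $C(z_Q^2+\delta_l^2)\delta_l^2$. The factor $1_{[l\le N_Q]}/\pi_{j,l}$ has mean $1$ and second moment $1/\pi_{j,l}$, and it is identically $1$ for $l=0$.

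For fixed $h$, the triangle inequality and Lemma 6.3(a) give the bound in (27). Terms $Y_Q$ with disjoint $Q^*$ are independent, so the variance of their sum over one level is at most $C$ times the sum of their variances. This gives the bound in (28).

The same bounds apply to $h\partial_hY_Q$. The supremum is then controlled by

$$\sup_{H_n}|Z|\le C\int_{H_n}(|Z(h)|+|hZ'(h)|)\,dh/h.\qquad∎$$

*Proof of Theorem 4.1.* By Lemma 6.3(a), $\|a\|_\infty\delta_l\log n\to0$ uniformly. Bernstein's inequality for Poisson integrals gives

$$P\{|\hat\theta_{1,l}(a)-\Gamma_1\langle f,a\rangle|>\tfrac14\delta_l\log n\}\le2\exp(-c\log^2n).$$

The number of pairs $(\lambda,l)$ is polynomial in $n$. The members of $\mathcal A_Q$ are Lipschitz in $h$ in the supremum norm, with polynomially bounded constants. With probability tending to one, $\hat\theta_{1,l}(1)\le3$ for all admissible $l$. A union bound over a grid of polynomial size in $H_n$ now shows that, with probability tending to one,

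$$|\hat\theta_{1,l}(a)-\Gamma_1\langle f,a\rangle|\le\tfrac12\delta_l\log n$$

for all $Q$, all admissible $l$ and all $a\in\mathcal A_Q$. We work on this event. By (13),

$$l_Q<\infty\ \Rightarrow\ \delta_{l_Q}\le4z_Q,\qquad\quad1\le l_Q<\infty\ \Rightarrow\ z_Q\le5\delta_{l_Q}\log n. \tag{29}$$

If $l_Q=\infty$, then $z_Q^2\le Cn^{-3}\log^2n$. By (26), such cubes contribute $o(h_n^4n^{-1/2})$ in total.

If $1\le l_Q<\infty$, then (8) and (29) give

$$1/\pi_{j,l_Q}\le C(\log n)^8(nz_Q^2)^{-p}.$$

Let $\Sigma_j$ be the sum of $z_Q^2$ over these cubes of level $j$. Since $0\le2-p\le1$, Hölder's inequality bounds the second sum in (28) by

$$C(\log n)^8n^{-p}\sum z_Q^{4-2p}\le C(\log n)^8n^{-p}\,\Sigma_j^{2-p}\,t^{-d(p-1)}.$$

Lemma 6.3(b) and (29) give $\Sigma_j\le C\min(t^{2\nu},\,t^{-d}n^{-1}\log^2n)$. They also bound the first sum in (28) by $Ct^{2\nu}/n$. Therefore

$$E_j\le Ct^{\nu-4}n^{-1/2}+C(\log n)^4\min\{e(t),\ t^{-4-d/2}n^{-1}\log n\}. \tag{30}$$

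From (27) and (29) we also have $E_j\le Ct^{2\nu-4}$. Use this bound for $t<\bar t$, and (30) for $t\ge\bar t$. By Lemma 6.2(c), only the last term of (30) remains to be summed, over $O(\log n)$ levels with $t\ge\bar t$.

If $\beta\le0$, then $e(t)\le n^{-\rho_p}$ on these levels, and the sum is $O(n^{-\rho_p}(\log n)^5)$. This proves the assertion whether $\rho_p\le1/2$ or $\rho_p>1/2$.

If $\beta>0$, put $\epsilon=1/(16+2d)$. For $t\le n^{-\epsilon}$ we have $e(t)\le n^{-1/2-\epsilon\beta}$. For $t>n^{-\epsilon}$ we have $t^{-4-d/2}n^{-1}\le n^{-3/4}$. The sum is then $o(n^{-1/2})$. This establishes (24) with the stated rates. ∎

*Proof of Theorem 4.2.* By Theorem 4.1 we may assume $\rho_p\le1/2$. Then $\beta<0$ by Lemma 6.2(b).

For $j\le J$ with $t\ge\bar t$, let $l_j$ be the least $l\ge0$ with $n2^lt^{2\nu+d}\ge1$, and put $b_j=e(t)/e(\bar t)\le1$. The $b_j$ form a geometric sequence, so $\sum b_j^{1/2}\le C$. Replace (8) by

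$$\pi_{j,l}=c_0b_j2^{-pl_j},\qquad1\le l\le l_j,$$

and let all other $\pi_{j,l}$ with $l\ge1$ be zero. The bounds (10) and (11) remain valid. Replace (13) by the nonrandom choice $l_Q=l_j$ for $t\ge\bar t$ and $l_Q=\infty$ for $t<\bar t$.

On $\mathcal H$ we have $z_Q^2+\delta_{l_j}^2\le Ct^{2\nu+d}$. If $l_j=0$, (28) gives $E_j\le Ct^{\nu-4}n^{-1/2}$. If $l_j\ge1$, then $2^{l_j}\le2/(nt^{2\nu+d})$, and (28) gives

$$E_j\le Ce(t)b_j^{-1/2}=Ce(\bar t)b_j^{1/2}.$$

By (26), the omitted levels contribute at most $Ch_n^4\sum_{t<\bar t}t^{2\nu-4}$. Lemma 6.2 now yields (24) with $\epsilon_n=r_n(p)$. ∎

*Proof of Theorem 4.3.* In this proof $w_i$, $W_i$ and $n_i$ refer to the $i$th sample, and $p=2$. The assumptions make $\xi_n$ uniformly bounded.

For adjacent weights we use the bridge identity (cf. Meng and Wong, 1996)

$$\frac{W_i}{W_k}=\int\frac{w_i}{w_i+w_k}\,g_k\Big/\int\frac{w_k}{w_i+w_k}\,g_i .$$

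Both integrals are means of variables in $[0,1]$. They are bounded away from zero on $\mathcal H$, because $f_0/2\le f\le L$. Use the first quarter of each sample to estimate these ratios along a spanning tree. This determines an estimate of $\xi_n$ up to a constant factor. Estimate that factor from the same data through the identity $\sum_i(n_i/n)\int\xi_ng_i=1$.

The result is a function $\tilde\xi$ with $\epsilon=\sup|\tilde\xi/\xi_n-1|=O_P(n^{-1/2})$, uniformly over $\mathcal H$. In Case II, the average of $\tilde\xi^2$ over all observations serves as $\hat v$.

From the remainder of sample $i$, take blocks 2 and 3 with independent Poisson sizes of mean $n_i/4$. They are available with probability tending to one. Pooled over the samples, they form independent Poisson processes of intensity $nf/(4\xi_n)$. In (14) use

$$\hat\theta_{b,0}(a)=\frac4n\sum_{X\in\text{block }b}\tilde\xi(X)a(X),$$

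with $l_Q=0$ for $t\ge\bar t$ and $l_Q=\infty$ otherwise.

Given $\tilde\xi$ with $\epsilon\le1$, this statistic has variance $O(1/n)$ and mean $\langle\tilde f,a\rangle$, where $\tilde f=f\tilde\xi/\xi_n$ and $\|\tilde f-f\|_2\le C\epsilon$. Replacing $f$ by $\tilde f$ changes each inner product with a member of $\mathcal A_Q$ by at most $C\|\tilde f-f\|_{L^2(Q^*)}$. By the Cauchy–Schwarz inequality and Lemma 6.3, it changes the sum of $\Phi_Q$ over level $j$ by at most $Ch_n^4t^{-4}(t^\nu\epsilon+\epsilon^2)$.

The proof of (28) applies with $\tilde f$ in place of $f$. On the event $\epsilon\le xn^{-1/2}$, for any fixed $x$, the conditional expected error of level $j$, divided by $h_n^4$, is therefore at most

$$C_x(t^{\nu-4}n^{-1/2}+t^{-4-d/2}n^{-1})=C_x(t^{\nu-4}n^{-1/2}+e(t)).$$

Here $\beta=-4-d/2$, so $\sum_{t\ge\bar t}e(t)\le Ce(\bar t)$. The omitted levels are bounded as in the preceding proof. Lemma 6.2 gives (24) with $\epsilon_n=r_n(2)$. ∎
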